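# A sharp π/8 bound on the spurious entropy minima of light-tailed sources in strong Gaussian noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Pham and Vrins exhibited a spurious entropy minimum for two binary sources in weak Gaussian noise, and found numerically that stronger noise removes it. We ask what strong noise does in general. Consider any number of independent non-Gaussian sources. Each is the standardized sum of a variable with sub-Gaussian tails of parameter one and a Gaussian noise of standard deviation σ. We prove that once σ exceeds a (large) absolute constant, every local minimum of the exact entropy contrast makes an angle less than π/8 with a source axis. No noise level improves this angle: every mixing direction closer to an axis is a local minimum for suitable sources. Above the same threshold, the entropy has no spurious minimum if the sources are identically distributed, and the mutual information of two sources has none even if their laws differ.**

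***Index Terms*—Blind source separation. Negentropy. Mutual information. Spurious minima. Gaussian smoothing.**

## I. Introduction

In blind source separation one observes $\mathbf X=\mathbf{AS}$, where $\mathbf A$ is invertible and the components $S_1,\dots,S_K$ of $\mathbf S$ are independent, centered and of unit variance. All sources can be sought at once by minimizing the mutual information between the components of $\mathbf{BX}$ [1]. A single source can be sought by maximizing the negentropy of $\mathbf b^{\mathrm T}\mathbf X$ [2]. With $\mathbf w=\mathbf A^{\mathrm T}\mathbf b$, this means minimizing the entropy $H(\mathbf w^{\mathrm T}\mathbf S)$ on the unit sphere. A local optimum is *spurious* if some output contains more than one source.

Pham and Vrins [3] took two sources of the form $U+\sigma Z$, with $U=\pm1$ and $Z$ standard normal. They proved that for small $\sigma$ both criteria have a spurious optimum at the angle $\pi/4$. In their example, one inequality decides the matter for both criteria, and numerically it fails once $\sigma$ exceeds about 0.63. Is there a noise level that removes the spurious optima for all bounded $U$ and all $K$? If not, where can the remaining ones lie, and do the two criteria still agree?

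Call a non-Gaussian variable $S$ a *$\sigma$-source* if

$$S=\frac{U+\sigma Z}{\sqrt{\mathrm{var}(U)+\sigma^2}},\qquad \mathrm Ee^{tU}\le e^{t^2/2}\quad(t\in\mathbb R),\tag{1}$$

with $Z$ standard normal and independent of $U$. The condition on $U$ concerns its tails and allows either sign of the kurtosis. By Hoeffding's lemma, every centered $U$ with values in $[-1,1]$ satisfies it.

We prove that there is an absolute constant $\sigma_0$ such that the following holds for $\sigma\ge\sigma_0$ and every $K$. A unit vector $\mathbf w$ is a spurious entropy minimum for some independent $\sigma$-sources *if and only if*

$$\cos(\pi/8)<\max_i|w_i|<1$$

(Theorems 1 and 2). In the same range of $\sigma$, identically distributed $\sigma$-sources give no spurious entropy minimum (Theorem 3), and two arbitrary $\sigma$-sources give no spurious minimum of the mutual information (Theorem 4).

The existence result of [3] was extended to more general multimodal sources in [4], again for small noise. Spurious optima are known to be absent for the one-unit kurtosis contrast [5] and, by concavity of the entropy, for Gaussian scale mixtures [6]. The mutual information of two nearly Gaussian sources was studied in [7] through a truncated Gram–Charlier model. Ball, Nayar and Tkocz [8] asked whether $H(\sqrt\lambda S_1+\sqrt{1-\lambda}S_2)$ is concave in $\lambda$ for two copies of a log-concave law. Luo [9] gave counterexamples arbitrarily close to the normal law, some of which have spurious minima, so closeness to normality cannot replace (1). The restoration of that concavity by noise is the subject of [10]. This line of work is closest to the case $K=2$ of Theorem 3.

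The quadratic approximation of negentropy [11], [1] and the use of Hermite coordinates [12] are classical. For fixed laws, the leading term of the relative entropy as $\sigma\to\infty$ is given in [13]. One term does not suffice here, because the angle $\pi/8$ comes from a competition between low and arbitrarily high Hermite degrees. We therefore keep all degrees, and bound the error relative to the main term, uniformly over the source laws.

## II. Location of the spurious maxima of the negentropy

Throughout, $C$ denotes absolute constants that may change from line to line, and "$r$ small" means that $r$ is below an absolute constant. We take $1/\sigma_0$ below the finitely many such thresholds that occur. The negentropy of a centered variable $Y$ of unit variance is $D(Y)=\frac12\log(2\pi e)-H(Y)$.

### A. Expansion of the criterion around the normal law

For $0<r<1$, let $\mathcal C_r$ be the class of unit-variance variables distributed as $V+\sqrt{1-v}\,Z$. Here $V$ is independent of $Z$, $\mathrm Ee^{tV}\le e^{r^2t^2/2}$ for all $t$, and $v=\mathrm{var}(V)\le r^2$. For $\sigma>1$, a $\sigma$-source belongs to $\mathcal C_{1/\sigma}$. A unit-norm combination of independent members of $\mathcal C_r$ is again in $\mathcal C_r$, which is why $K$ will not enter the constants.

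Let $h_n$ be the orthonormal Hermite polynomials for the standard normal density $\phi$. The *Hermite coefficients* $a_n=\mathrm Eh_n(S)$ of $S\in\mathcal C_r$ have the generating function

$$G_S(z)=\mathrm Ee^{zS-z^2/2}=1+\sum_{n\ge3}a_n\frac{z^n}{\sqrt{n!}}.$$

The $a_n$, $n\ge3$, all vanish only if $S$ is normal. Independence and the identity $G_S(z)=e^{-vz^2/2}\,\mathrm Ee^{zV}$ give, for $\|\mathbf w\|=1$ and complex $z$,

$$G_{\mathbf w^{\mathrm T}\mathbf S}(z)=\prod_iG_{S_i}(w_iz),\qquad |G_S(z)|\le e^{r^2|z|^2/2}.\tag{2}$$

Cauchy's inequality on the circle $|z|=\sqrt n/r$ shows that

$$\Big|\sum_n d_n\frac{z^n}{\sqrt{n!}}\Big|\le Ae^{r^2|z|^2/2}\ \text{ for all }z\quad\Longrightarrow\quad|d_n|\le A(2r)^n\quad(n\ge1).\tag{3}$$

In particular $|a_n|\le(2r)^n$.

Now let $S,\tilde S\in\mathcal C_r$ be independent, with coefficients $a_n,b_n$. Write $c=\cos\theta$, $s=\sin\theta$ and

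$$D(\theta)=D(cS+s\tilde S),\qquad u_n(\theta)=a_nc^n+b_ns^n,\qquad\Phi(\theta)=\frac12\sum_{n\ge3}u_n(\theta)^2.$$

We measure the non-Gaussianity of the pair by a weak and a strong norm:

$$\nu^2=\sum_{n\ge3}9^{-n}(a_n^2+b_n^2),\qquad M^2=\sum_{n\ge3}100^{n}(a_n^2+b_n^2).$$

*Lemma 1:* For $r$ small, $D(\theta)$ is twice continuously differentiable, and for all $\theta$,

$$|D^{(j)}-\Phi^{(j)}|\le CM^3\quad(0\le j\le2),\qquad|\Phi^{(j)}|\le CM^2\quad(0\le j\le3).\tag{4}$$

Both $D'$ and $\Phi'$ vanish at the multiples of $\pi/2$. Moreover,

$$M\le\min(1,Cr^3),\qquad M^3\le Cr^3\nu^2.\tag{5}$$

The error is thus a small fraction of $\nu^2$, however many moments the sources share with the normal law.

### B. Absence of spurious maxima at an angle of π/8 or more

*Theorem 1:* Let $\sigma\ge\sigma_0$ and let $S_1,\dots,S_K$ be independent $\sigma$-sources. At any stationary point of $H(\mathbf w^{\mathrm T}\mathbf S)$ on the unit sphere with $\max_i|w_i|\le\cos(\pi/8)$, the second derivative along some great circle is strictly negative. Hence every local minimum satisfies $\max_i|w_i|>\cos(\pi/8)$.

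*Proof:* We begin with a pair $S,\tilde S$. Put $\kappa=\cot2\theta$. Differentiation shows that $\cos^n\theta$ and $\sin^n\theta$ solve the same linear equation, so that

$$u_n''=2(n-1)\kappa u_n'+n(n-2)u_n.$$

With $x_n=u_n'+(n-2)\kappa u_n$, it follows that

$$\Phi''-2\kappa\Phi'=\sum_{n\ge3}\Big\{x_n^2+(n-2)\big[n-(n-2)\kappa^2\big]u_n^2\Big\}.\tag{6}$$

The brackets are all positive exactly when $|\kappa|\le1$, that is, when $\theta$ is at least $\pi/8$ away from every multiple of $\pi/2$. Assume this. Then (6) is at least $\sum(x_n^2+u_n^2)$. Further,

$$a_nc^n=c^2u_n-cs\,u_n'/n,\qquad b_ns^n=s^2u_n+cs\,u_n'/n,\qquad|u_n'|/n\le|x_n|+|u_n|.$$

Both $|a_nc^n|$ and $|b_ns^n|$ are therefore at most $(3|u_n|+|x_n|)/2$, and their squares add up to at most $5(x_n^2+u_n^2)$. Since $|c|,|s|\ge\sin(\pi/8)>1/3$,

$$\Phi''-2\kappa\Phi'\ge\nu^2/5\qquad\text{if }|\kappa|\le1.\tag{7}$$

By (4) and (5), for $r$ small,

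$$D''-2\kappa D'\ge\nu^2/10\qquad\text{if }|\kappa|\le1.\tag{8}$$

Now let $\max_i|w_i|\le\cos(\pi/8)$. There is an index set $E$ with

$$\sin^2(\pi/8)\le\sum_{i\in E}w_i^2\le\cos^2(\pi/8).$$

Indeed, if some $w_i^2\ge\sin^2(\pi/8)$, take $E=\{i\}$. Otherwise add indices until the sum first reaches $\sin^2(\pi/8)$. It is then below $2\sin^2(\pi/8)<\cos^2(\pi/8)$.

Grouping the sources inside and outside $E$ gives $\mathbf w^{\mathrm T}\mathbf S=cS+s\tilde S$, with $\theta\in[\pi/8,3\pi/8]$ and $S,\tilde S$ independent in $\mathcal C_{1/\sigma}$. By Cramér's theorem, a sum of independent variables is normal only if each summand is, so $\nu>0$. Varying $\theta$ moves $\mathbf w$ along a great circle. At a stationary point $D'(\theta)=0$, and (8) gives $D''(\theta)>0$. ∎

At every local minimum, one source therefore carries more than 85% of the output variance. The signal-to-interference ratio exceeds $\cot^2(\pi/8)=3+2\sqrt2$, about 7.66 dB, whatever $K$ is.

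The noise may be supplied by the user. If the $U_i$ have equal variances, the criterion is, up to a constant, the entropy of $\mathbf w^{\mathrm T}\mathbf U$ smoothed by a Gaussian window of width $\sigma$.

### C. Existence of spurious maxima at every smaller angle

*Theorem 2:* Let $\sigma>0$, and let $\mathbf w^*\in\mathbb R^K$ be a unit vector with $\cos(\pi/8)<\max_i|w_i^*|<1$. There are independent $\sigma$-sources, depending on $\sigma$ and $\mathbf w^*$, for which $\mathbf w^*$ is a local minimum of $H(\mathbf w^{\mathrm T}\mathbf S)$ on the sphere, with positive definite Hessian. Their $U_i$ are symmetric and take finitely many values in $[-1,1]$.

Since the sources will be symmetric, we may relabel them and change signs so that $w_i^*=\sqrt{\lambda_i}>0$ for $i\le L$, $w_i^*=0$ for $i>L$, and

$$0<\mu:=1-\lambda_1<\sin^2(\pi/8).$$

Put $\alpha_1=1+\sqrt2\mu$ and $\alpha_i=-\sqrt2\lambda_i$ for $2\le i\le L$. For $\xi\in\mathbb R^L$ with $\sum\xi_i=0$, put $\gamma_i=2\lambda_i-\alpha_i+\xi_i$. Then $\sum\alpha_i=\sum\gamma_i=1$. Our model for the negentropy is

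$$P_\xi(\mathbf w)=\frac12\Big[\sum_{i\le L}\alpha_i\Big(\frac{w_i^2}{\lambda_i}\Big)^m\Big]^2+\frac m4\Big[\sum_{i\le L}\gamma_i\Big(\frac{w_i^2}{\lambda_i}\Big)^2\Big]^2.\tag{9}$$

For a large integer $m$, the first term supplies the curvature at $\mathbf w^*$ and the second cancels its slope.

As coordinates on the sphere near $\mathbf w^*$, we use $w_{L+1},\dots,w_K$ and a vector $t\in\mathbb R^L$ with $\lambda^{\mathrm T}t=0$, defined by

$$w_i^2=(1-\omega)\lambda_i(1+t_i)\quad(i\le L),\qquad\omega=\sum_{j>L}w_j^2.$$

*Lemma 2:* The differential of $P_\xi$ at $\mathbf w^*$ is $t\mapsto m\,\xi^{\mathrm T}t$. For $m$ large enough, the Hessian of $P_0$ at $\mathbf w^*$ is negative definite.

*Lemma 3:* Fix $m\ge3$ and $\sigma>0$. There are $\eta>0$ and independent symmetric variables $S_1,\dots,S_K$ of unit variance, depending on parameters $(\varepsilon,\xi)$ near zero, such that

$$D(\mathbf w^{\mathrm T}\mathbf S)=\eta^2\varepsilon^{4m}P(\varepsilon,\xi,\mathbf w),$$

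where $P$ is infinitely differentiable and $P(0,\xi,\cdot)=P_\xi$. For small $\varepsilon>0$ they are $\sigma$-sources, whose $U_i$ are symmetric and take finitely many values in $[-1,1]$.

*Proof of Theorem 2:* Fix $m\ge3$ as in Lemma 2. If $\xi^{\mathrm T}t=0$ whenever $\lambda^{\mathrm T}t=0$, then $\xi$ is proportional to $\lambda$, and $\sum\xi_i=0$ forces $\xi=0$. So at $\varepsilon=0$, the $t$-gradient of $P$ at $\mathbf w^*$ is an invertible linear function of $\xi$, between spaces of dimension $L-1$.

The implicit function theorem gives $\xi(\varepsilon)\to0$ for which this gradient vanishes. The derivatives in $w_j$, $j>L$, vanish because $S_j$ is symmetric. By continuity, the Hessian of $P$ remains negative definite for small $\varepsilon>0$. ∎

With $\lambda=\sin^2\theta$, the left side of (8) equals $\sin^2(2\theta)\,d^2D/d\lambda^2$. So for two independent $\sigma$-sources with $\sigma\ge\sigma_0$, the entropy is strictly concave in $\lambda$ on $|\lambda-\frac12|\le\frac1{2\sqrt2}$. By Theorem 2, no larger interval works for all such pairs.

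### D. The case of identically distributed sources

The construction above uses Hermite coefficients of very different sizes for different sources. A common law prevents this.

*Theorem 3:* Let $\sigma\ge\sigma_0$ and let $S_1,\dots,S_K$ be independent, identically distributed $\sigma$-sources. The local minima of $H(\mathbf w^{\mathrm T}\mathbf S)$ on the sphere are exactly the signed coordinate vectors.

Let $r=1/\sigma$, let $a_n$ be the common coefficients, and let $\nu_0,M_0$ be $\nu,M$ computed with all $b_n=0$. They satisfy (5), since a standard normal variable belongs to $\mathcal C_r$.

*Lemma 4:* For $r$ small, the coefficients of any unit-norm combination $\sum v_iS_i$ can be written $b_n=\beta_n+e_n$, with $|\beta_n|\le|a_n|$ and $|e_n|\le M_0^2(2/5)^n$.

*Proof of Theorem 3:* Take $S=S_1$, and let $\tilde S$ be any unit-norm combination of the other sources. By Theorem 1, it suffices to show that $D'(\theta)<0$ for $0<\theta\le\pi/8$. We have

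$$-\Phi'(\theta)=cs\sum_{n\ge3}n\,(a_nc^n+b_ns^n)(a_nc^{n-2}-b_ns^{n-2}).$$

Replacing $b_n$ by $\beta_n$ changes the sum by at most $\sum n(4|a_ne_n|+e_n^2)\le CM_0^3$. After this replacement, since $s/c<1/2$, the $n$th term is at least $na_n^2c^{2n-2}/4\ge\frac34\,9^{-n}a_n^2$. As $cs\ge\theta/2$, (5) gives $-\Phi'(\theta)\ge\theta\nu_0^2/4$ for $r$ small.

Lemma 4 also gives $\nu^2\le3\nu_0^2+M_0^4\le4\nu_0^2$. Since $D'-\Phi'$ vanishes at $0$, Lemma 1 yields $|D'(\theta)-\Phi'(\theta)|\le Cr^3\nu_0^2\theta$. Hence $D'(\theta)<0$ for $r$ small. ∎

### E. Necessity of the tail condition

If the quadratic exponent in the tail condition is replaced by any slower one, Theorems 1 and 3 fail at every noise level. The argument compares the entropy with a discrete entropy, as in [4].

*Proposition 1:* Let $\ell\ge0$ satisfy $\ell(0)=0$ and $\ell(x)=o(x^2)$ as $x\to\infty$. For all $\sigma>0$ and $0<\delta\le1/4$, there is a symmetric three-valued $U$ with $\mathrm Ee^{\ell(|U|)}\le2$ such that two independent copies of $U+\sigma Z$ have a local entropy minimum within $\delta$ of $\theta=\pi/4$.

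*Proof:* Let $U=\pm R$ with probability $\varepsilon/2$ each and $U=0$ otherwise, where $\varepsilon=e^{-\ell(R)-R}$ and $R$ is large. Let $h$ be the discrete entropy of $(U_1,U_2)$. Up to a constant, the criterion is the mutual information between $(U_1,U_2)$ and $cU_1+sU_2+\sigma Z$.

At $\theta=\pi/4$ this information is at most $h-\varepsilon\log2$. Indeed, $|U_1+U_2|=R$ with probability at least $\varepsilon$, and the sum then leaves two equally likely pairs.

At $\theta=\pi/4\pm\delta$ we have $\tan\theta\notin\{\frac12,1,2\}$. The nine values of $cU_1+sU_2$ are then at mutual distances at least $dR$, with $d=d(\delta)>0$. Choosing the nearest value errs with probability at most $2e^{-d^2R^2/(8\sigma^2)}$. By Fano's inequality [14], the information is $h-o(\varepsilon)$.

For large $R$, the minimum over $[\pi/4-\delta,\pi/4+\delta]$ is therefore interior. ∎

## III. Absence of spurious minima of the mutual information for two sources

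*Theorem 4:* Let $\sigma\ge\sigma_0$ and let $S_1,S_2$ be independent $\sigma$-sources, not necessarily with the same law. Let $\mathbf Y=\mathbf{BX}$. At every local minimum of $I(Y_1,Y_2)$ over invertible $\mathbf B$, the matrix $\mathbf{BA}$ is the product of a permutation matrix and a diagonal matrix.

Use the notation of Section II-A for the pair $S_1,S_2$, with $r=1/\sigma$, and put $\Psi(\theta)=\Phi(\theta)+\Phi(\theta+\pi/2)$.

*Lemma 5:* For all $\theta$, $|\Psi'(\theta)|\ge\nu^2|\sin4\theta|$.

*Proof of Theorem 4:* Rescaling the outputs does not change $I$. We may thus take the rows of $\mathbf{BA}$ to be unit vectors with angles $\theta$ and $\theta_2=\theta+\pi/2+\tau$, where $|\tau|<\pi/2$. Then

$$I(Y_1,Y_2)=\text{constant}-D(\theta)-D(\theta_2)-\log\cos\tau.$$

At a local minimum in $(\theta,\tau)$,

$$\tan\tau=D'(\theta_2),\qquad D'(\theta)+D'(\theta_2)=0,\qquad D''(\theta)+D''(\theta_2)\le0.\tag{10}$$

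By Lemma 1, the first relation gives $|\tau|\le CM^2$. The other two then give $|\Psi'(\theta)|\le CM^3$ and $\Psi''(\theta)\le CM^3$.

Suppose that $|\cot2\theta|\le1$. Since $\kappa$ has the same value at $\theta$ and $\theta+\pi/2$, (7) and (5) give

$$2\nu^2/5\le\Psi''-2\kappa\Psi'\le Cr^3\nu^2,$$

which is impossible for $r$ small.

Hence $\theta=p\pi/2+t$, with $p$ an integer and $|t|<\pi/8$. As $D'$ vanishes at the multiples of $\pi/2$ and $|D''|\le CM^2$, the first relation in (10) gives $|\tau|\le CM^2(|t|+|\tau|)$. Since $M$ is small, $|\tau|\le CM^2|t|$. The function $D'-\Phi'$ also vanishes at these multiples, so (4) and the second relation give $|\Psi'(\theta)|\le CM^3|t|$. By Lemma 5 and (5),

$$\nu^2|t|\le\nu^2|\sin4t|\le Cr^3\nu^2|t|.$$

For $r$ small this forces $t=0$, and then $\tau=0$. ∎

The agreement of the two criteria in the example of [3] therefore does not extend to sources with different laws. For $K=2$ and $\sigma\ge\sigma_0$, the sources of Theorem 2 have a spurious maximum of the negentropy, while their mutual information has no spurious minimum.

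## IV. Conclusion

For sources of the form (1), a fixed noise level, independent of their laws and their number, confines all local entropy minima to within $\pi/8$ of the source axes. More noise does not shrink the set of possible spurious minima. At that level they disappear if the sources share one law or, for two sources, if the mutual information is used instead.

These results concern the exact criteria, and we have not measured the cost of the noise in sample size. Our estimates give a very large $\sigma_0$, above $10^4$, whereas the example of [3] suggests a threshold near 0.63 for two binary sources. We have not determined the best $\sigma_0$ or treated the mutual information of more than two sources.

## Appendix: Proofs of Lemmas

**Proof of Lemma 1**

Let $N^2=\sum_{n\ge3}9000^{2n}(a_n^2+b_n^2)$. For $r\le1/36000$, (3) gives $M\le N\le2(18000r)^3\le1$. Since $100^n=(9^{-n})^{2/3}(9000^{2n})^{1/3}$, Hölder's inequality gives $M^3\le\nu^2N$. This proves (5). The bounds on $\Phi^{(j)}$ follow from $|u_n^{(j)}|\le Cn^j(|a_n|+|b_n|)$.

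Define $(TF)(y)=\mathrm EF(y+iZ)$. This operator maps $z^n/\sqrt{n!}$ to $h_n$. With $\chi(y)=e^{y^2/50}$,

$$|F(z)|\le Ae^{|z|^2/50}\ \text{ for all }z\quad\Longrightarrow\quad|TF|\le2A\chi.\tag{11}$$

The variable $Y=cS+s\tilde S$ has characteristic function $e^{-t^2/2}G_Y(it)$. Fourier inversion and a shift of contour, justified by (2), show that its density is $\phi\cdot TG_Y$. Write this density as $\phi(1+f)$, and put $F_1=G_S-1$, $F_2=G_{\tilde S}-1$. By (2),

$$f=g+k,\qquad g=T[F_1(cz)+F_2(sz)],\qquad k=T[F_1(cz)F_2(sz)].$$

The Cauchy–Schwarz inequality gives

$$\sum_{n\ge3}|a_n|\frac{|z|^n}{\sqrt{n!}}\le Me^{|z|^2/200},\tag{12}$$

and likewise for $b_n$. For complex $\theta$ with $|\mathrm{Im}\,\theta|\le1$, we have $|c|^2+|s|^2\le\cosh2<4$. On this strip, the arguments of $T$ in $g$ and $k$ are thus bounded by $2Me^{|z|^2/50}$ and $M^2e^{|z|^2/50}$. Cauchy's inequality in $\theta$ and (11) give, for real $\theta$ and $j\le2$,

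$$|\partial_\theta^jg|\le CM\chi,\qquad|\partial_\theta^jk|\le CM^2\chi.\tag{13}$$

By (12) and dominated convergence, $g=\sum u_nh_n$ and $\frac12\int g^2\phi=\Phi$.

We also need a lower bound on the density. Since $Y\in\mathcal C_r$, we may write $Y=V+\sqrt{1-v}\,Z$. Jensen's inequality then gives

$$1+f(y)\ge\exp\Big[\frac{y^2}2-\frac{y^2+v}{2(1-v)}\Big]\ge e^{-r^2(y^2+1)}\ge\frac1{C\chi(y)}.\tag{14}$$

Write $(1+x)\log(1+x)-x=x^2/2+\rho(x)$. Then $\rho(0)=\rho'(0)=0$ and $\rho''(x)=-x/(1+x)$. Hence, for $x>-1$ and $j\le2$,

$$|\rho^{(j)}(x)|\le|x|^{3-j}\max\{1,(1+x)^{-1}\}.$$

As $\int f\phi=0$,

$$D-\Phi=\int\big[gk+k^2/2+\rho(f)\big]\phi.$$

By (13) and (14), the bracket and its first two $\theta$-derivatives are bounded by $CM^3\chi^4$. This is integrable against $\phi$, so we may differentiate under the integral, and (4) follows.

Finally, $F_1'(0)=F_2'(0)=0$. Hence $\partial_\theta g$ and $\partial_\theta k$ vanish when $cs=0$, and so do $D'$ and $\Phi'$. ∎

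**Proof of Lemma 2**

First let $\omega=0$. The brackets in (9) are then $\sum\alpha_i(1+t_i)^m$ and $\sum\gamma_i(1+t_i)^2$, and both equal 1 at $t=0$. The differential is therefore $m(\alpha+\gamma)^{\mathrm T}t=m\,\xi^{\mathrm T}t$. For $\xi=0$ the Hessian is

$$m^2q(t)+O(m\|t\|^2),\qquad q(t)=(\alpha^{\mathrm T}t)^2+\sum_i\alpha_it_i^2,$$

with an implied constant independent of $m$.

The constraint reads $\sum_{i\ge2}\lambda_it_i=-(1-\mu)t_1$. It gives $\alpha^{\mathrm T}t=(1+\sqrt2)t_1$ and, by the Cauchy–Schwarz inequality, $\sum_{i\ge2}\lambda_it_i^2\ge(1-\mu)^2t_1^2/\mu$. Thus

$$q(t)\le\Big[(1+\sqrt2)^2+1+\sqrt2\mu-\frac{\sqrt2(1-\mu)^2}{\mu}\Big]t_1^2=\sqrt2\Big[4+2\sqrt2-\frac1\mu\Big]t_1^2.$$

Since $4+2\sqrt2=1/\sin^2(\pi/8)<1/\mu$, this is negative when $t_1\ne0$. When $t_1=0$, we have $q(t)=-\sqrt2\sum_{i\ge2}\lambda_it_i^2$. So $q$ is negative definite, and so is the Hessian in $t$ for large $m$.

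For general $\omega$, the two terms of (9) are multiplied by $(1-\omega)^{2m}$ and $(1-\omega)^4$. Up to second order at $\mathbf w^*$, this only adds $-2m\sum_{j>L}w_j^2$. ∎

**Proof of Lemma 3**

Put $n=2m$ and write (9) as

$$P_\xi(\mathbf w)=\frac12\Big(\sum_iA_iw_i^n\Big)^2+\frac12\Big(\sum_i\Gamma_iw_i^4\Big)^2,$$

where $A_i=\alpha_i\lambda_i^{-m}$ and $\Gamma_i=\sqrt{m/2}\,\gamma_i\lambda_i^{-2}$ for $i\le L$, and $A_i=\Gamma_i=0$ for $i>L$.

Let $y_l$ and $\pi_l>0$ be the nodes and weights of the $(n+1)$-point Gauss quadrature for $\phi$. It is symmetric, and exact up to degree $2n+1$. Let the independent variables $V_i$ take the value $y_l$ with probability

$$\pi_l\big[1+\eta A_ih_n(y_l)+\eta\varepsilon^{n-4}\Gamma_ih_4(y_l)\big].$$

Here $\eta>0$ is fixed so small that these numbers are positive for $|\varepsilon|\le1$, $\|\xi\|\le1$. By exactness they sum to one, and $\mathrm Eh_j(V_i)=0$ for $1\le j\le n$, except that

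$$\mathrm Eh_4(V_i)=\eta\varepsilon^{n-4}\Gamma_i,\qquad\mathrm Eh_n(V_i)=\eta A_i.$$

In particular $V_i$ has unit variance. It is symmetric because $n$ is even.

Set $S_i=\varepsilon V_i+\sqrt{1-\varepsilon^2}Z_i$, with independent standard normal $Z_i$. For small $\varepsilon>0$ this is a $\sigma$-source, with $U_i=\sigma\varepsilon V_i/\sqrt{1-\varepsilon^2}\in[-1,1]$. For small $\varepsilon\neq0$ it belongs to $\mathcal C_r$ with $r=|\varepsilon|\max_l|y_l|$, and $G_{S_i}(z)=G_{V_i}(\varepsilon z)$.

By (2), the Hermite coefficients of $\mathbf w^{\mathrm T}\mathbf S$ of degrees $4$ and $n$ are

$$\eta\varepsilon^n\sum_i\Gamma_iw_i^4+O(\varepsilon^{2n}),\qquad\eta\varepsilon^n\sum_iA_iw_i^n+O(\varepsilon^{2n}).$$

The others of degree between 3 and $n$ are $O(\varepsilon^{2n})$. By (3), those of degree $j>n$ are bounded by $(2r)^j$. Apply Lemma 1 at $\theta=0$ to $\mathbf w^{\mathrm T}\mathbf S$ and a standard normal variable. It gives

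$$D(\mathbf w^{\mathrm T}\mathbf S)=\eta^2\varepsilon^{2n}P_\xi(\mathbf w)+O(\varepsilon^{2n+2}).\tag{15}$$

The density of $\mathbf w^{\mathrm T}\mathbf S$ is a finite normal mixture. Its weights and variance are positive, and all its parameters are smooth in $(\varepsilon,\xi,\mathbf w)$ for $|\varepsilon|<1$, $\|\xi\|<1$. The parameter derivatives of its logarithm grow at most polynomially in the argument, locally uniformly in the parameters. Hence $D(\mathbf w^{\mathrm T}\mathbf S)$ is smooth, including at $\varepsilon=0$.

By (15), its $\varepsilon$-derivatives of order below $2n$ vanish at $\varepsilon=0$. Taylor's formula with integral remainder then shows that $P=D(\mathbf w^{\mathrm T}\mathbf S)/(\eta^2\varepsilon^{2n})$ extends smoothly to $\varepsilon=0$, with value $P_\xi$. ∎

**Proof of Lemma 4**

Let $F=G_{S_1}-1$ and $\beta_n=a_n\sum_iv_i^n$, so that $|\beta_n|\le|a_n|$. By (2), the numbers $e_n=b_n-\beta_n$ satisfy

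$$\sum_ne_n\frac{z^n}{\sqrt{n!}}=\prod_i[1+F(v_iz)]-1-\sum_iF(v_iz)=\sum_{i<j}F(v_iz)F(v_jz)\prod_{l<i}[1+F(v_lz)].$$

By (2), the last product has modulus at most $e^{r^2|z|^2/2}$. By (12), $|F(v_iz)|\le v_i^2M_0e^{|z|^2/200}$. The whole expression is therefore bounded by $M_0^2e^{|z|^2/50}$ for $r$ small. Apply (3) with $1/5$ in place of $r$. ∎

**Proof of Lemma 5**

Let $\delta_n=1$ for even $n$ and $\delta_n=0$ for odd $n$. Then

$$\Psi=\frac12\sum_{n\ge3}\big[(a_n^2+b_n^2)(c^{2n}+s^{2n})+4\delta_na_nb_n(cs)^n\big].$$

With $Q_n=\sum_{j=0}^{n-2}c^{2j}s^{2(n-2-j)}$, differentiation gives

$$\Psi'=-\frac{\sin4\theta}4\sum_{n\ge3}n\big[(a_n^2+b_n^2)Q_n-2\delta_na_nb_n(cs)^{n-2}\big].$$

The two extreme terms of $Q_n$ show that $Q_n\ge2|cs|^{n-2}$ and $Q_n\ge2^{2-n}$. Each bracket is thus at least $(a_n^2+b_n^2)Q_n/2\ge2^{1-n}(a_n^2+b_n^2)$. Since $n2^{1-n}/4\ge9^{-n}$, the lemma follows. ∎
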